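# Self-Tuning of the Variable Step-Size in the Lie-Bracket Algorithm under a Gap Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lie-bracket algorithm of Moore, Mahony, and Helmke diagonalises a symmetric matrix by orthogonal conjugations. Its variable step-size was derived from a Taylor bound, in order to make a potential decrease. This paper asks where the step-sizes go. Suppose that the eigenvalues are distinct and satisfy an explicit gap condition. Then, along almost every solution that converges to the sorted diagonal matrix, the step-sizes converge to the smaller of the optimal constant step-size and an explicit cap. This determines the exact rate of convergence. Under a stronger gap condition, which can always be met by shifting the matrix, almost every solution does converge to the sorted matrix. Corresponding results are given for the singular value algorithm.

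**Key words.** eigenvalue decomposition, double-bracket equation, step-size selection, Lyapunov function, rate of convergence

**AMS subject classifications.** 65F15, 65K10, 37N30

## 1. Introduction

Brockett [4] showed that the double-bracket equation $\dot H=[H,[H,N]]$ diagonalises symmetric matrices. Moore, Mahony, and Helmke [10] turned it into the *Lie-bracket algorithm*

$$H_{k+1}=e^{-\alpha_kX_k}H_ke^{\alpha_kX_k},\qquad X_k=[H_k,N].\tag{1}$$

They proposed the constant time-step $1/(4\|H_0\|\,\|N\|)$ and the variable time-step

$$\alpha_k=\frac1{2\|X_k\|}\log\left(1+\frac{\|X_k\|^2}{R\,\|[N,X_k]\|}\right),\tag{2}$$

with Frobenius norms and $R=\|H_0\|$. Related schemes were given by Brockett [5] and Smith [13], and the recursion has since been taken up in quantum computation [7].

It is reported in [10] that the variable scheme is faster by an order of magnitude. What is proved there is exponential convergence, by comparison with a small constant time-step. The actual rate is not determined, and it is left open whether the unstable equilibria attract only a set of measure zero. The difficulty is that (2) is discontinuous at the equilibria, so the recursion cannot be linearised there.

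In this paper we study the sequence $\alpha_k$ itself. Let $\lambda_1>\dots>\lambda_n$ be the eigenvalues of $H_0$, let $N=\operatorname{diag}(\mu_1,\dots,\mu_n)$ with $\mu_1>\dots>\mu_n$, and put

$$L=(\lambda_1-\lambda_n)(\mu_1-\mu_n),\qquad \ell=\min_i\,(\lambda_i-\lambda_{i+1})(\mu_i-\mu_{i+1}).\tag{3}$$

Let $\delta=\mu_i-\mu_{i+1}$ at the minimising index (for ties see Remark 4.1). The best constant time-step near $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ is $2/(L+\ell)$, which depends on the unknown eigenvalues. Under a gap condition we show that almost every solution converging to $\Lambda$ satisfies

$$\alpha_k\to\alpha_\infty:=\min\left\{\frac2{L+\ell},\ \frac1{2R\delta}\right\},\qquad \frac{\|H_{k+1}-\Lambda\|}{\|H_k-\Lambda\|}\to1-\alpha_\infty\ell.\tag{4}$$

Thus the scheme finds the optimal constant time-step by itself, unless the cap $1/(2R\delta)$ is smaller. Under a stronger gap condition we show that almost every solution converges to $\Lambda$. For $N=\operatorname{diag}(n,\dots,1)$ and $n\ge6$, every spectrum without repetitions can be shifted so that both conditions hold and the cap is inactive.

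The study of gradient methods through the direction of the gradient goes back to Akaike [2]. He showed that exact line search on a quadratic ends in a zigzag, and [8] extends this to a family of rules. The closest result to (4) is due to Dai and Yang [6]: on a convex quadratic with Hessian $A$ and gradient $g$, the step $\|g\|/\|Ag\|$ tends, for generic starting points, to the optimal constant step. Normalised gradient descent is analysed in [3], and sharp worst-case rates for Barzilai–Borwein steps, including on nonquadratic problems, are obtained in [14].

To leading order, (2) has the form $\|g\|/\|Bg\|$. However, $B$ is built from $N$ and $R$ alone, and need not be a function of the Hessian. The result of [6] therefore does not apply, and we construct a new Lyapunov function. Our results concern the full nonlinear recursion.

Avoidance of saddle points is known for small constant steps [9], for a modified backtracking rule [11], and for a range of preassigned schedules [12]. None of these covers (2). We apply the usual centre-stable argument in polar coordinates, a device that is also used for degenerate saddles in [1].

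The paper has eight sections. In §2 we describe the algorithm near an equilibrium, and in §3 we construct the Lyapunov function. Section 4 contains the stability analysis and ends with the main theorem. Section 5 treats singular values, §6 gives examples, and §7 concludes. A measure-theoretic lemma is proved in the Appendix.

## 2. The algorithm near an equilibrium

In this section we state the conditions used and show that polar coordinates remove the discontinuity of (2). The first condition is assumed throughout, except in §5.

CONDITION 2.1. *Let $n\ge3$, $\lambda_1>\dots>\lambda_n$, $\mu_1>\dots>\mu_n$, and $R\ge\|\Lambda\|$.*

CONDITION 2.2. *For every $i<n$, $\ L(\lambda_i-\lambda_{i+1})\le4R^2(\mu_i-\mu_{i+1})$.*

CONDITION 2.3. *For every $i<n$, $\ L(\lambda_1-\lambda_n)\le4R^2(\mu_i-\mu_{i+1})$.*

*Remark 2.1.* Adding a multiple of $I$ to $H$ does not change $[H,N]$. Taking $R>\|\Lambda\|$ is therefore the same as running the original scheme on a shifted matrix. Condition 2.3, which implies Condition 2.2, can always be met in this way.

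The algorithm acts on the compact, connected, real analytic manifold $M=\{U^T\Lambda U\mid U\in O(n)\}$. "Almost every" refers to the volume measure on $M$. The equilibria are the $n!$ diagonal matrices in $M$. A solution that reaches one of them in finitely many steps is said to *terminate*.

Fix an equilibrium $D=\operatorname{diag}(d_1,\dots,d_n)$. The tangent space of $M$ at $D$ consists of the symmetric matrices with zero diagonal. Hence the numbers

$$x_e=[H,N]_{ij}=-(\mu_i-\mu_j)H_{ij},\qquad e=(i,j),\quad i<j,$$

are analytic coordinates near $D$. We call $e$ a *mode* and set

$$h_e=(d_i-d_j)(\mu_i-\mu_j),\qquad b_e=2R(\mu_i-\mu_j),\qquad \beta(x)=\frac{(\sum_eb_e^2x_e^2)^{1/2}}{|x|},$$

where $|x|$ is the Euclidean norm. The distinct values of $h_e$ are called *levels*, and $P_h$ is the coordinate projection onto the modes of level $h$. Since $|d_i-d_j|\le\sqrt2R$,

$$0<|h_e|\le L,\qquad \sqrt2\,|h_e|\le b_e.\tag{5}$$

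Summing over adjacent gaps shows that Condition 2.2 gives

$$b_e^2\ge Lh_e\quad\text{for every mode }e\tag{6}$$

at $D=\Lambda$. Condition 2.3 gives (6) at every equilibrium.

LEMMA 2.1. *Write $x=ru$ with $|u|=1$. One step of (1), (2) extends to a real analytic map*

$$G(r,u)=\left(r|w|,\ \frac w{|w|}\right),\qquad w=w(r,u),$$

*for all unit vectors $u$ and all small $|r|$. Moreover,*

$$w_e(0,u)=\left(1-\frac{h_e}{\beta(u)}\right)u_e,\qquad \alpha=\frac1{\beta(u)}+O(r).\tag{7}$$

*Proof.* For fixed $\alpha$ we have $e^{-\alpha X}He^{\alpha X}=H+\alpha[D,X]+O(r^2)$. In coordinates this reads

$$x_e\mapsto(1-\alpha h_e)x_e+O(r^2).\tag{8}$$

This map is analytic in $(x,\alpha)$ and vanishes at $x=0$. As $\|X\|=\sqrt2r$ and $2R\|[N,X]\|=\sqrt2r\beta(u)$, formula (2) becomes

$$\alpha=\frac1{2\sqrt2r}\log\left(1+\frac{2\sqrt2r}{\beta(u)}\right),$$

which is analytic across $r=0$. Substituting into (8) and dividing by $r$ defines $w$ and gives (7). By (5), $|w(0,u)|\ge1-1/\sqrt2$, so $G$ is analytic. □

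We write $\Phi(u)=w(0,u)/|w(0,u)|$ for the induced map of directions.

LEMMA 2.2. *Every nonterminating solution converges to an equilibrium. In the coordinates at that equilibrium, there are $C>0$ and $q<1$ such that $r_j\le Cq^{j-k}r_k$ for all large $k$ and all $j\ge k$.*

*Proof.* Let $\psi(H)=\|H-N\|^2$. By [10, Lemma 3.3], for symmetric $H$ and $N$ with $X=[H,N]\ne0$, and for $\alpha\ge0$ and $R\ge\|H\|$,

$$\psi(e^{-\alpha X}He^{\alpha X})-\psi(H)\le-2\alpha\|X\|^2+\frac{R\|[N,X]\|}{\|X\|}\left(e^{2\alpha\|X\|}-1-2\alpha\|X\|\right).$$

The derivative of the right side in $\alpha$ is convex. It equals $-2\|X\|^2$ at zero and vanishes at the value (2). Bounding it by its chord gives

$$\psi(H_{k+1})\le\psi(H_k)-\alpha_k\|X_k\|^2.$$

The ratio $\|[N,X]\|/\|X\|$ lies between positive constants and $\|X\|$ is bounded, so $\alpha_k$ lies between positive constants. Thus $X_k\to0$ and $H_{k+1}-H_k\to0$. There are finitely many equilibria, so $H_k$ converges to one of them, say $D$.

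Since $D$ is a critical point of $\psi$ on $M$, the numbers $\epsilon_k=\psi(H_k)-\psi(D)\ge0$ satisfy

$$\gamma r_k^2\le\epsilon_k-\epsilon_{k+1}\le\epsilon_k\le C'r_k^2$$

for large $k$, with $0<\gamma<C'$. Hence $\gamma r_j^2\le\epsilon_j\le(1-\gamma/C')^{j-k}C'r_k^2$. □

## 3. A Lyapunov function for the step-size

In this section we construct a function that controls the iteration of $\Phi$. Fix an equilibrium at which (6) holds, and a level $m$ with $0<m<L$. We consider only modes with $h_e\ge m$, and nonzero vectors $x$ supported on them. By (5), $\beta(x)>m$, so we may define

$$x_e^+=\frac{\beta(x)-h_e}{\beta(x)-m}\,x_e.\tag{9}$$

This is the map $\Phi$, rescaled so that $P_mx^+=P_mx$.

Put $T=L-m$. Let $c_e=(h_e-m)/2$ if $h_e>m$, and $c_e=T$ if $h_e=m$. Define

$$g_e(t)=\frac{b_e^2-(t+m)^2}{t^2},\qquad \varphi_e(t)=\int_{c_e}^tg_e(y)\,dy,$$

$$V(x)=\max_{0<t\le T}\ \sum_ex_e^2\,\varphi_e(t).\tag{10}$$

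The decrease of $V$ can be checked one mode at a time, by means of the following lemma.

LEMMA 3.1. *(a) Each $\varphi_e$ is strictly concave on $(0,T]$.*

*(b) If $h_e>m$, then $\varphi_e(t)$ has the sign of $t-c_e$ on $(0,T]$.*

*(c) If $h_e>m$ and $s,t\in(0,T]$, then*

$$E:=\varphi_e(t)+g_e(t)(s-t)-\left(1-\frac{2c_e}t\right)^2\varphi_e(s)\ \ge\ 0,\tag{11}$$

*with equality only if $s=t=c_e$.*

*Proof.* We drop the index $e$. By (6), $b^2\ge Lm$. Hence $g'(t)=-2(b^2-m(t+m))/t^3<0$ for $t<T$, which proves (a).

For (b), note that $g>0$ on $(0,2c]$, because $b>h=2c+m$. So $\varphi<0$ on $(0,c)$, and by concavity it remains to show that $\varphi(T)>0$. By (6),

$$t^2g(t)\ge(T+m)(2c+m)-(t+m)^2=(2cT-t^2)+m(T+2c-2t).$$

Put $z=T/c\ge2$. Dividing by $t^2$ and integrating gives

$$\varphi(T)\ge T-c+m\left(z+1-\frac2z-2\log z\right).$$

This is positive, since $2\log z\le z-1/z$.

For (c), write $\Theta=(1-2c/t)^2$, so that $1-\Theta=4c(t-c)/t^2$. Suppose first that $(s-c)(t-c)\ge0$. In

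$$E=\big[\varphi(t)+g(t)(s-t)-\varphi(s)\big]+(1-\Theta)\varphi(s),$$

both terms are nonnegative, by (a) and (b). The first vanishes only if $s=t$, and the second then vanishes only if $t=c$.

Suppose next that $(s-c)(t-c)<0$ and $g(t)<0$. Then $t>2c$ and $s<c$, so each of the three terms in (11) contributes positively.

Suppose finally that $(s-c)(t-c)<0$ and $g(t)\ge0$. The function $\eta(y)=b^2-(y+m)^2$ is strictly decreasing for $y>0$. Write

$$\varphi(\xi)=\eta(t)\left(\frac1c-\frac1\xi\right)+J(\xi),\qquad J(\xi)=\int_c^\xi\frac{\eta(y)-\eta(t)}{y^2}\,dy.$$

On substitution into (11), the terms not involving $J$ form a square:

$$E=g(t)\,\frac{(s+t-2c)^2}{s}+J(t)-\Theta J(s).$$

Since $\eta$ is decreasing and $c$ lies strictly between $s$ and $t$, we have $J(t)>0$ and $J(s)<0$. Hence $E>0$. □

PROPOSITION 3.2. *The function $V$ is homogeneous of degree two and Lipschitz on the unit sphere. For some $\gamma>0$,*

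$$V(x)\ge\gamma\,|x-P_mx|^2\qquad\text{and}\qquad V(x^+)\le V(x).$$

*If $V(x^+)=V(x)$, then $x$ is supported on the levels $m$ and $2\beta(x)-m$.*

*Proof.* Write $\beta=\beta(x)$. The derivative in $t$ of the sum in (10) is

$$\sum_ex_e^2g_e(t)=|x|^2\,\frac{\beta^2-(t+m)^2}{t^2}.\tag{12}$$

The maximum is therefore attained at $t=\min\{\beta-m,T\}$. On the sphere this is a positive Lipschitz function, so $V$ is Lipschitz there. Homogeneity is clear. Taking $t=T$ in (10) and using Lemma 3.1(b) gives the lower bound.

Now let $t$ and $s$ be the maximisers for $x$ and $x^+$. If $t<T$, then (12) vanishes. If $t=T$, then (12) is nonnegative and $s\le t$. In both cases $(s-t)\sum_ex_e^2g_e(t)\le0$. With $\Theta_e=(\beta-h_e)^2/(\beta-m)^2$, it follows that

$$V(x)-V(x^+)\ge\sum_ex_e^2\big[\varphi_e(t)+g_e(t)(s-t)-\Theta_e\varphi_e(s)\big].$$

If $h_e=m$, then $\Theta_e=1$ and the bracket is nonnegative by concavity.

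If $h_e>m$ and $\beta\le L$, the bracket is (11). It is nonnegative, and vanishes only if $\beta-m=c_e$, that is, $h_e=2\beta-m$.

If $h_e>m$ and $\beta>L$, then $t=T\ge2c_e$ and $(1-2c_e/T)^2<\Theta_e<1$. The bracket is affine in $\Theta_e$. It is positive at the left end of this interval by Lemma 3.1(c), and nonnegative at the right end by concavity. Hence it is positive. □

*Remark 3.1.* If $m=L$, then $x^+=x$, and Proposition 3.2 holds with $V=0$.

## 4. Stability analysis

In this section we return to the nonlinear recursion. We first show that, where (6) holds, every solution approaches its limit along a definite pair of directions. We then show that almost no solution uses an unstable pair.

PROPOSITION 4.1. *Let a nonterminating solution converge to an equilibrium at which (6) holds. Then $u_{2k}$ converges to a unit vector $u_*$, and $\beta(u_k)\to\beta_*:=\beta(u_*)$. There is a level $m$, with $0<m<\beta_*$, such that $P_mu_*\ne0$ and $u_*$ is supported on the levels $m$ and $2\beta_*-m$. With $\bar b=\beta(P_mu_*)$, either*

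$$\beta_*=\bar b,\qquad\text{or}\qquad\beta_*>\bar b\ \text{ and }\ 2\beta_*-m\text{ is a level}.\tag{13}$$

*Proof.* Call a sequence *negligible* if it is $O(q^k)$ for some $q<1$. By Lemmas 2.1 and 2.2, $r_k$ and $u_{k+1}-\Phi(u_k)$ are negligible.

If $h_e<0$, then (8) gives $|x_{k,e}|\le|x_{k+1,e}|+Cr_k^2$. Since $x_{k,e}\to0$, Lemma 2.2 yields

$$|x_{k,e}|\le C\sum_{j\ge k}r_j^2=O(r_k^2).$$

So $u_{k,e}$ is negligible. The least level $m$ for which $P_mu_k$ is not negligible is therefore positive.

Let $v_k$ be obtained from $u_k$ by deleting the levels below $m$ and normalising. Then $u_k-v_k$ and $v_{k+1}-\Phi(v_k)$ are negligible, and $\Phi(v_k)=v_k^+/|v_k^+|$. Consider

$$\zeta(x)=\frac{|P_mx|}{\sqrt{V(x)+|P_mx|^2}}\in[0,1].$$

By Proposition 3.2, $\zeta$ is homogeneous of degree zero, is Lipschitz on the sphere, and satisfies $\zeta(x^+)\ge\zeta(x)$. Hence $\zeta(v_{k+1})\ge\zeta(v_k)-Cq^k$. It follows that $\zeta(v_k)$ has a limit $\zeta_*$ and that $\zeta(v_k)\le\zeta_*+C'q^k$. If $\zeta_*$ were zero, $P_mu_k$ would be negligible. Thus $\zeta_*>0$, and $|P_mv_k|$ is eventually bounded away from zero.

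Let $v$ be a limit point of $v_k$. Then $\Phi(v)$ is also a limit point, so $\zeta(v^+)=\zeta(v)>0$, and hence $V(v^+)=V(v)$. By Proposition 3.2, $v$ is supported on the levels $m$ and $2\beta(v)-m$. In particular $v_e^+=\pm v_e$ for every $e$. As this holds at every limit point, $\beta(v_{k+1})-\beta(v_k)\to0$.

The map $\Phi$ multiplies all coordinates of a level $h$ by one scalar, whose sign is that of $\beta-h$. If $|P_hv_k|$ stays away from zero, the unit vector $P_hv_k/|P_hv_k|$ therefore changes at each step only by this sign and a negligible error. For $h=m$ the sign is positive, so this unit vector converges, and $\beta(P_mv_k)$ has a limit $\bar b$.

At a limit point $v$, the value $\beta(v)$ is now either $\bar b$ or $(m+h)/2$ for a level $h$. The bounded sequence $\beta(v_k)$ thus has finitely many limit points, and its increments tend to zero. It converges, to some $\beta_*>m$.

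Put $f=2\beta_*-m$. All coordinates outside the levels $m$ and $f$ tend to zero. From $\sum_e(b_e^2-\beta(v_k)^2)v_{k,e}^2=0$ we obtain

$$\sum_{h_e=f}(b_e^2-\beta_*^2)\frac{v_{k,e}^2}{|P_mv_k|^2}\ \longrightarrow\ \beta_*^2-\bar b^2.\tag{14}$$

The coefficients are positive, since $b_e>f>\beta_*$, and the sum is empty if $f$ is not a level. This proves (13).

If $\beta_*=\bar b$, then $P_fv_k\to0$ and $v_k$ converges. Otherwise $|P_fv_k|$ stays away from zero, and the sign attached to the level $f$ is eventually negative. The direction of $P_fv_{2k}$ then converges, and (14) shows that $|P_fv_{2k}|/|P_mv_{2k}|$ converges. In both cases $u_{2k}$ converges. □

The vector $\Phi(u_*)$ differs from $u_*$ only in signs, and $\Phi^2(u_*)=u_*$. For a mode $e$ outside the support of $u_*$, the coordinate $\Phi^2(u)_e$ is $u_e$ times a smooth function. Evaluating this function at $u_*$ shows that the derivative of $\Phi^2$ at $u_*$ has the eigenvalue

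$$\left(\frac{\beta_*-h_e}{\beta_*-m}\right)^2.\tag{15}$$

Call a fixed point of $\Phi^2$ *unstable* if the derivative there has an eigenvalue of modulus greater than one. The next lemma needs no gap condition. It is proved in the Appendix.

LEMMA 4.2. *For almost every initial condition, the solution does not terminate and $u_{2k}$ does not converge to an unstable fixed point of $\Phi^2$.*

We also need the eigenvalue within a plane of two modes.

LEMMA 4.3. *Let two modes satisfy $0<h_1<h_2$ and $b_1<\beta_*<b_2$, where $\beta_*=(h_1+h_2)/2$. Their coordinate circle contains a fixed point $u_*$ of $\Phi^2$ with $\beta(u_*)=\beta_*$. The derivative of $\Phi^2$ along the circle at $u_*$ is $\chi^2$, where*

$$\chi=1-2\,\frac{h_2+h_1}{h_2-h_1}\,K,\qquad K=\frac{(\beta_*^2-b_1^2)(b_2^2-\beta_*^2)}{\beta_*^2\,(b_2^2-b_1^2)}.\tag{16}$$

*If $b_2/b_1<h_2/h_1$, then $|\chi|<1$.*

*Proof.* In the coordinate $y=\log|u_2/u_1|$ we have $\beta^2=(b_1^2+b_2^2e^{2y})/(1+e^{2y})$. This takes the value $\beta_*^2$, and there $d\beta/dy=\beta_*K$. Near that point $\Phi$ acts by

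$$y\mapsto y+\log\frac{h_2-\beta}{\beta-h_1},$$

and differentiation gives (16). Since $\beta_*^2+b_1^2b_2^2/\beta_*^2\ge2b_1b_2$, we have $0<K\le(b_2-b_1)/(b_2+b_1)$. The last assertion follows. □

The results of §§2–4 combine as follows.

THEOREM 4.4. *Assume Condition 2.1, and consider the Lie-bracket algorithm (1) with the variable time-step (2).*

*(i) If Condition 2.2 holds, then (4) holds for almost every initial condition whose solution converges to $\Lambda$.*

*(ii) If Condition 2.3 holds, then the time-steps of every nonterminating solution converge. For almost every initial condition in $M$, the solution converges to $\Lambda$ and (4) holds.*

*(iii) Without either gap condition, suppose that the minimum in (3) is attained at one index and that $4R\delta\ne L+\ell$. Then (4) holds on an open set of initial conditions that has $\Lambda$ in its closure.*

*Proof.* Under Condition 2.3, Proposition 4.1 applies to every nonterminating solution, and (7) gives $\alpha_k\to1/\beta_*$. This is the first assertion of (ii).

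For (i) and the rest of (ii), discard the null set of Lemma 4.2. The solution converges to an equilibrium $D$ at which (6) holds, and $u_*$ is not unstable. By (15), $|\beta_*-h_e|\le\beta_*-m$ outside the support of $u_*$, while equality holds on the support. Hence

$$0<m\le h_e\le2\beta_*-m\qquad\text{for every mode }e.$$

All $h_e$ are positive, so $D=\Lambda$. It follows that $m=\ell$, $\bar b=2R\delta$, and $\beta_*\ge(L+\ell)/2$. In the second alternative of (13) we also have $2\beta_*-\ell\le L$. In either case, therefore,

$$\beta_*=\max\{2R\delta,\ (L+\ell)/2\}=1/\alpha_\infty.$$

By (7), $\alpha_k\to\alpha_\infty$ and $r_{k+1}/r_k\to1-\alpha_\infty\ell$. Each $|u_{k,e}|$ converges and the diagonal of $H_k-\Lambda$ is $O(r_k^2)$. So $\|H_k-\Lambda\|/r_k$ has a positive limit, which proves (4).

For (iii), the levels $\ell$ and $L$ at $\Lambda$ each contain one mode. Label these modes 1 and 2, and put $\beta_*=1/\alpha_\infty$. If $2R\delta>(L+\ell)/2$, let $u_*$ be the coordinate vector of mode 1. Otherwise take $u_*$ from Lemma 4.3. In that case $|\chi|<1$, because $\lambda_1-\lambda_n$ exceeds every adjacent gap and hence $b_2/b_1<L/\ell$.

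The derivative of $G^2$ at $(0,u_*)$ is triangular. Its eigenvalues are $(1-\ell/\beta_*)^2$, the numbers (15) with $m=\ell$, and, in the second case, $\chi^2$. All lie in $[0,1)$. Thus $(0,u_*)$ attracts a neighbourhood, and the part of this neighbourhood with $r>0$ is the required open set. □

*Remark 4.1.* Ties in (3) cause no ambiguity if the tied indices have equal gaps $\mu_i-\mu_{i+1}$. Otherwise the proof gives (i) and (ii) with $\delta=\bar b/(2R)$. This number lies between the least and greatest of the tied gaps, and may depend on the initial condition.

*Remark 4.2.* Some condition is needed for the time-steps of every solution to converge. Take $\lambda=(10,1,0,-1)$, $\mu=(1002,1001,1000,0)$, and $R=\|\Lambda\|$. The matrices with two $2\times2$ diagonal blocks, of spectra $\{10,1\}$ and $\{0,-1\}$, form an invariant torus. Its two modes at $\Lambda$ have

$$h_1=9,\qquad h_2=1000,\qquad b_1^2=408,\qquad b_2^2=408\cdot10^6.$$

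If a nonterminating solution in the torus tends to $\Lambda$ and $\alpha_k$ converges, then $\beta(u_k)$ converges. So $u_{2k}$ tends to a coordinate axis or to a point of Lemma 4.3. The axes are unstable by (15), and (16) gives $\chi\approx-1.03$. The proof of Lemma 4.2 applies to the torus. Hence the time-steps fail to converge for almost every point of the torus near $\Lambda$.

## 5. Singular value computations

In this section we carry the result over to the singular value algorithm of [10]. Let $p\ge n\ge2$. Let $\Sigma$ and $N$ be $p\times n$ diagonal matrices with entries $\sigma_1>\dots>\sigma_n>0$ and $\mu_1>\dots>\mu_n>0$. The algorithm is (1), (2) applied to

$$\widehat H=\begin{pmatrix}0&H\\H^T&0\end{pmatrix}$$

and $\widehat N$, where we allow any $R\ge\|\widehat\Sigma\|$. Explicitly,

$$H\mapsto e^{-\alpha A}He^{\alpha B},\qquad A=HN^T-NH^T,\quad B=H^TN-N^TH.$$

It preserves the connected manifold $S=\{V^T\Sigma U\mid V\in SO(p),\ U\in SO(n)\}$. The equilibria are the diagonal matrices in $S$. Their entries $d_i$ are the singular values, up to order and sign.

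Near an equilibrium we use the following coordinates, with $b_e=2R\nu_e$.

| Indices | $x_e$ | $\nu_e$ | $h_e$ |
|---|---|---|---|
| $i<j\le n$ | $(A_{ij}+B_{ij})/\sqrt2$ | $\mu_i-\mu_j$ | $(d_i-d_j)\nu_e$ |
| $i<j\le n$ | $(A_{ij}-B_{ij})/\sqrt2$ | $\mu_i+\mu_j$ | $(d_i+d_j)\nu_e$ |
| $i\le n<j\le p$ | $A_{ij}$ | $\mu_i$ | $d_i\nu_e$ |

Let $L=(\sigma_1+\sigma_2)(\mu_1+\mu_2)$ and $\ell$ be the largest and smallest $h_e$ at $\Sigma$. Let $\delta$ be the value of $\nu_e$ at the level $\ell$, with ties treated as in Remark 4.1.

THEOREM 5.1. *If (6) holds at $\Sigma$, then (4), with $\Sigma$ in place of $\Lambda$, holds for almost every initial condition in $S$ whose solution converges to $\Sigma$. If (6) holds at every equilibrium, then almost every solution in $S$ converges to $\Sigma$.*

*Proof.* The three kinds of coordinate are nonzero multiples of $H_{ij}+H_{ji}$, $H_{ij}-H_{ji}$, and $H_{ji}$. Since the $d_i^2$ are distinct and nonzero, the tangent space at an equilibrium $D$ consists of all matrices with zero diagonal. So $x$ is a chart.

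We have $\widehat X:=[\widehat H,\widehat N]=\operatorname{diag}(A,B)$, and the upper right block of $[\widehat N,\widehat X]$ is $NB-AN$. Taking entries gives

$$\|\widehat X\|^2=2|x|^2,\qquad\|[\widehat N,\widehat X]\|^2=2\sum_e\nu_e^2x_e^2.$$

One step sends $H$ to $H+\alpha(DB-AD)+O(r^2)$, which is (8) with the tabulated $h_e$. Also $|d_i\pm d_j|\le R$ and $|d_i|\le R$, so (5) holds.

These are the facts used in §§2–4 and the Appendix. The proof of Theorem 4.4(i), (ii) therefore applies once we check that $\Sigma$ is the only equilibrium in $S$ with all $h_e>0$. Positivity forces $d_i>|d_j|$ for $i<j$. If $p>n$ it also forces $d_n>0$. If $p=n$, then $d_n>0$ because the determinant is positive on $S$. □

*Remark 5.1.* The first hypothesis holds, for example, when $N$ is a positive multiple of $\Sigma$. The second holds for all sufficiently large $R$. Under the second, the theorem confirms on $S$, for the variable scheme, the zero-measure property anticipated in [10, Remark 5.4].

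## 6. Computational considerations

We return to the symmetric problem and write $\Delta=\lambda_1-\lambda_n$. Since $\Delta^2\le2R^2$, Condition 2.2 holds whenever $N$ is an increasing affine function of $\Lambda$. For the usual target $N=\operatorname{diag}(n,\dots,1)$ it reads

$$(n-1)\,\Delta\,\max_i(\lambda_i-\lambda_{i+1})\le4R^2.$$

It is enough that $\Delta$ times the largest gap be at most four times the mean square eigenvalue. For this target the main theorem takes a simple form.

COROLLARY 6.1. *Assume Condition 2.1, with $n\ge6$ and $N=\operatorname{diag}(n,\dots,1)$. If*

$$\tfrac12\sqrt{n-1}\,\Delta\ \le\ R\ \le\ \tfrac14(n-1)\Delta,\tag{17}$$

*then almost every solution converges to $\Lambda$, with $\alpha_k\to2/(L+\ell)$ and rate $(L-\ell)/(L+\ell)$. Every spectrum without repetitions can be shifted so that (17) holds with $R=\|\Lambda\|$.*

*Proof.* Here $L=(n-1)\Delta$ and $\delta=1$. The left inequality is Condition 2.3, and the right inequality makes the cap in (4) inactive. Shifting the midpoint of the spectrum to zero gives $\|\Lambda\|\le\frac12\sqrt n\,\Delta\le\frac14(n-1)\Delta$. By continuity, a further shift brings the norm into the interval (17). □

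The endpoints of (17) differ by a factor $\frac12\sqrt{n-1}$, so for large $n$ a rough estimate of $\Delta$ suffices to choose $R$. In contrast, a constant time-step makes $\Lambda$ unstable once it exceeds the optimum by a relative error of more than $\ell/L$.

The simulation in [10] has, after reversing the indices, $\Lambda=N=\operatorname{diag}(n,\dots,1)$ with $n=7$. In this family

$$R^2=\tfrac16n(n+1)(2n+1),\qquad L=(n-1)^2,\qquad\ell=\delta=1,$$

and Condition 2.3 holds for every $n$ without a shift. For $n=7$ the cap is active and $\alpha_\infty=1/(2\sqrt{140})$. This is about $23.7$ times the constant time-step $1/560$, in agreement with the order of magnitude reported in [10]. For $n\ge10$ the limit is the optimal time-step $2/((n-1)^2+1)$, and its ratio to the constant time-step is asymptotic to $8n/3$.

## 7. Conclusion

For distinct eigenvalues satisfying an explicit gap condition, we have found the limit of the variable time-step, and the exact rate, for almost every solution that converges to the sorted matrix. Under a stronger condition the unstable equilibria attract only a null set.

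The results are asymptotic and do not bound the length of the transient. Without a gap condition we have proved (4) only on an open set, for generic parameters. The nonconvergent example of Remark 4.2 lies in a null subset of $M$, so it remains open whether (4) holds almost everywhere for all spectra.

## 8. Appendix

*Proof of Lemma 4.2.* The argument follows the pattern of [9], [12], applied to the extended map $G$.

Let $F$ be one step of the algorithm, and let $M'$ be $M$ with the equilibria removed. Then $F$ is analytic on $M'$, and $M'$ is connected because $\dim M\ge2$.

At any equilibrium, choose a mode $f$ with the largest $b_f$, and let $u$ be its coordinate vector. Then $(0,u)$ is fixed by $G$, and the derivative there has the eigenvalues

$$1-\frac{h_f}{b_f}\qquad\text{and}\qquad\frac{b_f-h_e}{b_f-h_f},\quad e\ne f.$$

By (5) none of these is zero. So $F$ is nonsingular at nearby points with $r>0$, and by analyticity it is nonsingular almost everywhere on $M'$. The inverse function theorem then shows that preimages of null sets under $F$ are null. In particular, the terminating solutions start in a null set.

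Now let $u_*$ be an unstable fixed point of $\Phi^2$. The set $\{r=0\}$ is invariant under $G$, so the derivative $Q$ of $G^2$ at $(0,u_*)$ also has an eigenvalue of modulus greater than one. Split the tangent space as $E_1\oplus E_2$, where $E_2\ne0$ belongs to the eigenvalues of modulus greater than one and $E_1$ to the others. Choose norms and numbers $1<\kappa_1<\kappa_2$ such that

$$\|Qy\|\le\kappa_1\|y\|\ \text{ on }E_1,\qquad\|Qy\|\ge\kappa_2\|y\|\ \text{ on }E_2.$$

Use the maximum norm on the sum. In a chart, choose a ball about $(0,u_*)$ on which $G^2-Q$ has Lipschitz constant $\epsilon<(\kappa_2-\kappa_1)/2$.

Suppose that two distinct points have $G^2$-orbits that stay in this ball, and let $(y_1,y_2)$ be their difference. If $\|y_2\|\ge\|y_1\|$, this inequality persists under iteration, and $\|y_2\|$ grows by a factor of at least $\kappa_2-\epsilon>1$ at each step. That is impossible in a bounded set, so $\|y_2\|<\|y_1\|$. The points whose orbits stay in the ball therefore lie on a Lipschitz graph over a subset of $E_1$, and form a null set.

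Countably many such balls cover all unstable fixed points at all equilibria. Let $Z\subset M$ be the union of the parts with $r>0$ of the corresponding null sets. If $u_{2k}$ converges to an unstable fixed point, then $(r_{2k},u_{2k})$ eventually stays in one of these balls. Hence $H_{2k}\in Z$ for some $k$, and $H_0$ belongs to the null set $\bigcup_kF^{-2k}(Z)$. □
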